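# Identifying effects of intervening variables from lists of trial independences: a complete criterion and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects of intervening variables are identified from conditional independences in a future randomized trial. We ask which lists of such independences suffice. We consider one binary exposure, one intervening variable and strictly positive laws, and we require identification whatever the state spaces of the other variables. For arbitrary lists of dismissible component conditions, we give a necessary and sufficient criterion that can be checked in polynomial time. If the list may also contain independences among mediators, each involving at most three of them, identification becomes undecidable. No algorithm can even separate the lists that imply the frontdoor formula from those that, in the worst case, leave the effect as uncertain as no assumptions would. This result requires that neither the number of mediators nor their numbers of levels be bounded. Its proof shows that conditional independence implication is undecidable for strictly positive finite distributions. Finally, we give a list with seven mediators that identifies the effect on all finite state spaces but fails to do so for continuous mediators.

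## 1. Introduction

Exposures such as chronic pain do not correspond to any clear intervention. Wen, Sarvet and Stensrud (2023) proposed to study an *intervening variable* instead. This is a manipulable variable $A_M$ that coincides with the exposure $A$ in the observed data. They showed that the frontdoor formula identifies its effect under two conditional independences, called dismissible component conditions. These refer to a trial in which $A_M$ is randomized and $A$ is recorded, so they could be checked by running that trial.

Their argument suggests a general way of working. An investigator lists the independences that she expects to hold in the trial, and then asks whether they identify the effect. She needs no causal graph, no unmeasured variables and no intervention other than the one of interest. For an investigator who supplies a causal graph, complete identification algorithms are available. Is there such an algorithm for an investigator who supplies a list?

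We answer this question for strictly positive laws, with identification required for every choice of state spaces.

1. If the list consists of dismissible component conditions, with any number of conditions and any conditioning sets, there is a complete polynomial-time algorithm (Theorem 1). On finite state spaces, its identification formulas are built from stationary distributions of Markov chains.
2. If the list may also contain independences among mediators, there is no algorithm (Theorem 2). For identification on finite state spaces, there is not even a sound and complete calculus with mechanically checkable proofs (Corollary 2).
3. For lists of the second kind, identification on all finite state spaces does not imply identification with continuous mediators (Theorem 4).

Two results on conditional distributions are obtained along the way. Corollary 1 decides which collections of conditional and marginal distributions always determine a positive joint distribution. Theorem 3 shows that implication between conditional independence statements is undecidable for strictly positive distributions.

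### 1.1. Related approaches

Intervening variables and dismissible component conditions come from the theory of separable effects (Robins and Richardson, 2010; Robins, Richardson and Shpitser, 2020; Stensrud et al., 2021). The estimand is an interventionist counterpart of that of Fulcher et al. (2020). Bartels (2026) derives longitudinal formulas from the same two kinds of condition.

Existing completeness theorems start from a graph. They cover total effects (Huang and Valtorta, 2006; Shpitser and Pearl, 2006), path-specific effects (Shpitser and Sherman, 2018) and graphical models with restricted interventions (Ghassami and Shpitser, 2021). Kivva, Novik and Kiyavash (2026) showed that the do-calculus is incomplete when the data consist of arbitrary margins. Their result concerns one particular calculus. Corollary 2, in our different setting, concerns every effective calculus.

Gelman and Speed (1993, with a corrigendum in 1999) studied when conditionals determine a joint law. The sufficiency half of Theorem 1 combines familiar ideas: uniqueness under positivity (Besag, 1974), cyclic implications between independences (Studený, 1992), and Gibbs samplers with partial conditioning sets (Kuo and Wang, 2018). Our contribution is to show that iterating these ideas is complete. The counterexamples use additive secret sharing (Ito, Saito and Nishizeki, 1987).

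The closest results to Theorem 3 are those of Li (2023) and Kühne and Yashfe (2022), who proved that conditional independence implication is undecidable for finite distributions with zeros allowed. Their constructions use variables that are functions of other variables, which strict positivity excludes. To our knowledge the positive case had not been settled. Our proof takes a different route, through products of conditional expectation operators. It uses Post's (1947) encoding of machines by words, and finite nilpotent models in the spirit of Gurevich and Lewis (1984). Boege (2022) encoded polynomial equations by independences among scalar Gaussian variables, a setting in which implication is decidable.

**Example 1 (Chronic pain and opioid use).** Following Wen et al. (2023), let $A$ be chronic pain, $A_M$ the pain status that the doctor acts on, and $Y$ death. Suppose that several intermediate variables are recorded, such as opioid use, sleep and mood. Experts may agree on some independences among these variables without agreeing on a causal graph. We want to know whether the agreed statements identify mortality under a policy that tells doctors to disregard chronic pain.

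Section 2 introduces the data structure. Section 3 treats dismissible component conditions, and Section 4 adds independences among mediators. Section 5 compares discrete and continuous mediators, and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2. Observed data and the future trial

The exposure $A$ and the intervening variable $A_M$ take values in $\{a^\dagger,a^\circ\}$. Let $V$ be the finite set of all other measured variables, including the outcome $Y$. For $S\subseteq V$, we write $X_S$ for the vector of variables in $S$. Let $V^z$ be the counterfactual value of $V$ when $A_M$ is set to $z$. The estimand is
$$\Psi=E\{f(Y^{a^\dagger})\},$$
where $f$ is a measurable function with values in $[0,1]$. If $A_M$ is an ordinary treatment and $A$ its natural value, then $\Psi$ is an ordinary mean potential outcome, so our results cover that case too.

The trial $G$ samples from the same population, assigns $A_M$ by a fair coin, and records $A$ and $V$. Its *arm* $(a,z)$ has law
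$$P_{a,z}=\text{the law of }V^z\text{ given }A=a.$$
A *trial law* consists of the law of $A$ and the four arm laws. Independences in a list always refer to $G$, and we omit $G$ from the notation.

**Assumption 1 (Determinism and consistency).** In the observed data, $A_M=A$ and $V=V^{A}$ almost surely.

**Assumption 2 (Positivity).** We have $0<P(A=a^\dagger)<1$. Each variable in $V$ takes values in a standard Borel space with a $\sigma$-finite reference measure, and each arm has a strictly positive density with respect to the product of these measures. Finite spaces carry counting measure.

Assumption 2 is stronger than the positivity condition of Wen et al., which concerns only the exposure and the mediator.

Under Assumption 1, the observed law consists of the law of $A$ and the two arms $P_{a,a}$. Writing $P^*=P_{a^\circ,a^\dagger}$, we have
$$\Psi=P(A=a^\dagger)\,E\{f(Y)\mid A=a^\dagger\}+P(A=a^\circ)\,E_{P^*}f(Y).\tag{1}$$
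Every trial law arises from counterfactuals that satisfy Assumption 1: draw $A$, draw each $V^z$ from $P_{A,z}$, and put $V=V^A$. We can therefore construct examples by specifying the arms.

## 3. Identification from dismissible component conditions

**Definition 1.** A *dismissible component condition* is a statement of either form
$$W\perp\!\!\!\perp A_M\mid A,C,\tag{2}$$
$$W\perp\!\!\!\perp A\mid A_M,C,\tag{3}$$
where $W$ and $C$ are disjoint subsets of $V$.

If $L\subseteq V$ is measured at baseline, randomization gives $L\perp\!\!\!\perp A_M\mid A$. This has form (2) and should be included in the list.

**Definition 2.** A finite list $\mathcal L$ of conditional independences *identifies the effect* if, for all state spaces and all $f$, any two trial laws that satisfy $\mathcal L$ and Assumptions 1–2 and have the same observed law give the same $\Psi$. It *identifies the effect on finite spaces* if this holds for all finite state spaces.

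The *ambiguity* $w(\mathcal L)$ is the supremum of
$$\frac{|\Psi-\Psi'|}{P(A=a^\circ)}$$
over all such pairs of trial laws, all $f$ and all finite state spaces.

By (1), $0\le w(\mathcal L)\le 1$. The value $0$ means identification on finite spaces. The value $1$ is the ambiguity of the empty list.

### 3.1. A complete criterion

Consider $k$ dismissible component conditions with sets $(W_i,C_i)$, and put $T_i=W_i\cup C_i$. Each condition reveals one conditional law of $P^*$:
$$p^*(x_{T_i}\mid x_{C_i})=\begin{cases}p(x_{T_i}\mid x_{C_i},A=a^\circ)&\text{for form (2)},\\ p(x_{T_i}\mid x_{C_i},A=a^\dagger)&\text{for form (3)}.\end{cases}\tag{4}$$
The following algorithm shrinks the conditioning sets in (4) as far as possible.

**Algorithm 1.**

1. Put $T_0=C_0=\{Y\}$, and put $D_i=C_i$ for $i=0,\dots,k$.
2. Form the directed graph on $\{0,\dots,k\}$ with an edge $j\to i$ whenever $D_i\subseteq T_j$.
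3. In each strongly connected component, replace every $D_i$ by the intersection of the sets $D_j$ in that component.
4. Repeat steps 2 and 3 until no set changes. Return $D_0$.

The sets only shrink, so there are at most $(k+1)|V|+1$ rounds and the running time is polynomial.

**Theorem 1.** *Let $\mathcal L$ be a list of $k$ dismissible component conditions, and suppose that Assumptions 1–2 hold.*

*(a) If Algorithm 1 returns $\emptyset$, then $\mathcal L$ identifies the effect.*

*(b) Otherwise $w(\mathcal L)=1$. This value is approached with at most $2^{k+1}$ levels per variable, and with binary $Y$ if $Y$ belongs to none of $C_1,\dots,C_k$.*

The proof is in Appendix A. Wen et al. assume $M\perp\!\!\!\perp A\mid A_M,L$ and $Y\perp\!\!\!\perp A_M\mid A,L,M$, with baseline covariates $L$. The pairs $(C_i,T_i)$ are then $(\emptyset,\{L\})$, $(\{L\},\{L,M\})$ and $(\{L,M\},\{L,M,Y\})$. The graph contains the cycle $1\to2\to3\to0\to1$, so one round gives $D_0=\emptyset$.

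### 3.2. The identification formula

On finite spaces, we can carry the kernels $\kappa_i=p^*(x_{T_i}\mid x_{D_i})$ through the algorithm. Initially they are given by (4), and $\kappa_0$ is the identity.

Suppose that step 3 is about to replace the sets in a component by their intersection $D$. For $i$ in that component, choose a closed walk $i=i_1\to\cdots\to i_{n+1}=i$ that visits all its members. A *sweep* starts from a value of $X_{D_i}$. For $t=1,\dots,n$, it extends the current value to $T_{i_t}$ by drawing from $\kappa_{i_t}$, and then keeps only the coordinates in $D_{i_{t+1}}$.

**Proposition 1.** *Suppose that the state spaces are finite and that $\mathcal L$ and Assumptions 1–2 hold. For each $x_D$, the sweep has a strictly positive transition matrix on the values of $X_{D_i\setminus D}$. Its unique stationary law is $p^*(x_{D_i\setminus D}\mid x_D)$.*

Multiplying this stationary law by $\kappa_i$ gives the updated kernel. If the algorithm returns $\emptyset$, the final $\kappa_0$ is the law of $Y$ under $P^*$, and (1) gives $\Psi$.

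The same computation can be applied to empirical frequencies when all cells are occupied. The estimate is a convex combination of observed values of $f(Y)$, so it is sample-bounded. It is a smooth function of the frequencies, so it is consistent and asymptotically normal under independent sampling.

**Example 2 (A cycle of mediators).** In Example 1, let $M_1,M_2,M_3$ be opioid use, sleep and mood. Suppose that
$$M_1\perp\!\!\!\perp A\mid A_M,M_3,\qquad M_2\perp\!\!\!\perp A_M\mid A,M_1,$$
$$M_3\perp\!\!\!\perp A_M\mid A,M_2,\qquad Y\perp\!\!\!\perp A_M\mid A,M_1.$$
Every conditioning set $C_i$ is nonempty, so no sequential formula can get started. Nevertheless, Algorithm 1 gives $D_0=\emptyset$ after two rounds. Let $\pi$ be the stationary law of the transition matrix
$$(m_1,m_1')\mapsto\sum_{m_2,m_3}p(m_2\mid m_1,a^\circ)\,p(m_3\mid m_2,a^\circ)\,p(m_1'\mid m_3,a^\dagger).$$
Then $E_{P^*}f(Y)=\sum_{m_1}\pi(m_1)E\{f(Y)\mid m_1,a^\circ\}$.

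The proof of Theorem 1 also settles a question that does not involve causality.

**Corollary 1.** *Let $C_i\subseteq T_i\subseteq V$ for $i=1,\dots,k$, and let $C\subseteq T\subseteq V$. Run Algorithm 1 with $T_0=C_0=T$. The conditionals $p(x_{T_i}\mid x_{C_i})$ determine $p(x_T\mid x_C)$ among strictly positive laws, for all such laws on all finite state spaces, if and only if the returned set is contained in $C$.*

Taking $T=V$ and $C=\emptyset$ gives the criterion for the joint law.

## 4. Adding independences among mediators

An investigator may also believe that some mediators are conditionally independent within the arms of the trial. Such statements are as testable as (2) and (3), and they can help with identification.

Let $V=\{M_1,\dots,M_n,Y\}$. Let $\Sigma$ be a finite set of statements of the forms
$$M_i\perp\!\!\!\perp M_k\mid M_j\qquad\text{and}\qquad M_i\perp\!\!\!\perp M_k,\tag{5}$$
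with distinct indices in each statement. Define $\mathcal L(\Sigma)$ to consist of the statements of $\Sigma$, each taken conditionally on $(A,A_M)$, together with
$$Y\perp\!\!\!\perp A_M\mid A,M_1,M_2,\qquad M_i\perp\!\!\!\perp A\mid A_M\quad(i=1,\dots,n).\tag{6}$$

The conditions in (6) are those of Wen et al., except that the second is asserted for one mediator at a time. If $\Sigma$ implies $M_1\perp\!\!\!\perp M_2$, it also holds for the pair $M=(M_1,M_2)$. We then obtain the frontdoor formula
$$\Psi=\sum_m p(m\mid a^\dagger)\sum_a E\{f(Y)\mid a,m\}\,p(a),\tag{7}$$
with an integral over $m$ when $M$ is not discrete.

**Theorem 2.** *There is an algorithm that converts a Turing machine into a set $\Sigma$ of statements of the forms (5), with the following properties under Assumptions 1–2.*

*(a) If the machine accepts the blank tape, then $\mathcal L(\Sigma)$ identifies the effect, by formula (7).*

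*(b) If the machine rejects the blank tape, then $w(\mathcal L(\Sigma))=1$. This value is approached with binary $Y$.*

Accepting and rejecting machines are recursively inseparable: no algorithm halts on every machine, answers "yes" on all that accept the blank tape, and answers "no" on all that reject it (Rogers, 1967, Section 7.7). Hence no algorithm separates the lists that imply (7) from those with ambiguity one.

**Corollary 2.** *Consider lists of the form $\mathcal L(\Sigma)$, under Assumptions 1–2.*

*(a) Both notions of identification in Definition 2 are undecidable.*

*(b) The lists that identify the effect on finite spaces are not recursively enumerable. Thus no calculus with mechanically checkable finite proofs is sound and complete for this notion.*

*(c) No computable function of the list bounds the number of levels needed for a finite counterexample to identification, when one exists.*

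Theorem 2 rests on the following result.

**Theorem 3.** *There is an algorithm that converts a Turing machine into a set $\Sigma$ of statements of the forms (5), with the following properties.*

*(a) If the machine accepts the blank tape, then every law satisfying $\Sigma$ has $M_1\perp\!\!\!\perp M_2$. Neither finiteness nor positivity is needed.*

*(b) If the machine rejects the blank tape, then for every $\varepsilon>0$ there is a law on a finite product space that satisfies $\Sigma$ and makes $M_1$ and $M_2$ dependent. Its density with respect to the uniform law lies between $1-\varepsilon$ and $1+\varepsilon$.*

It follows that conditional independence implication is undecidable over every class of laws that contains the strictly positive finite ones.

The idea of the proof is that a conditional independence equates one conditional expectation operator with a product of two others. Such equations can simulate a machine. A rejecting computation yields a solution in nilpotent matrices, and a change of basis makes these matrices as small as we like. Small matrices can then be realized exactly by a law close to uniform. Theorem 3 is proved in Appendix B, and its causal consequences in Appendix C.

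## 5. Discrete and continuous mediators

Identification arguments are often written for discrete variables, on the understanding that the continuous case is the same. Theorem 1 justifies this practice for dismissible component conditions. It is not justified for general lists.

Write $(i,j,k)$ for the statement $M_i\perp\!\!\!\perp M_k\mid M_j$. Let $\Sigma_7$ consist of $M_1\perp\!\!\!\perp M_4$ and
$$(1,3,2),\ (1,3,4),\ (3,2,4),\ (3,5,2),\ (3,6,2),\ (5,2,6),\ (5,4,6),\ (5,7,4),\ (7,3,4).$$

**Theorem 4.** *Under Assumptions 1–2, the list $\mathcal L(\Sigma_7)$ identifies the effect on finite spaces, by formula (7). It does not identify the effect when $Y$ is binary and the mediators take values in $[0,1]$. For any $\varepsilon>0$, this failure occurs with the joint density of the mediators between $1-\varepsilon$ and $1+\varepsilon$ in every arm.*

The proof is in Appendix D.

## 6. Discussion

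For the two forms of condition used by Wen et al., the trial-based approach has a complete and fast identification theory that needs no graph. The approach as a whole can have no such theory. Each assumption in a list may be testable, and yet no general procedure can tell whether the assumptions together justify the frontdoor formula. A complete algorithm must therefore restrict the assumptions it accepts, as a causal graph or Definition 1 does, or else restrict the state spaces.

The results have three limitations. First, they concern identification over all state spaces and all observed laws. For specified finite state spaces the problem is decidable, and a list rejected by Algorithm 1 may still determine the effect at a particular observed law. Second, the lists in Theorem 2 are artificial, and we do not require them to arise from one causal graph. They rule out a general method, but they do not show that lists met in practice are hard. Third, Theorem 1 treats one intervening variable. With several, dismissible component conditions also link unobserved arms to each other. We leave open whether identification from such conditions alone is decidable for time-varying binary exposures.

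## Appendix A. Proofs for Section 3

For two laws $P,P'$ with positive densities, let $r_S$ be the ratio of the $P'$-density of $X_S$ to its $P$-density, with $r_\emptyset=1$. For $S\subseteq T$,
$$r_S=E_P(r_T\mid X_S).$$
The two laws have the same conditional law of $X_T$ given $X_S$ exactly when $r_T=r_S$. Equalities of functions are understood almost everywhere. The next two lemmas allow any initial set $T_0=C_0$.

**Lemma 1.** *If $r_{T_i}=r_{C_i}$ for all $i$, then $r_{T_i}=r_{D_i}$ for all $i$ throughout Algorithm 1.*

*Proof.* Put $H(S)=E_P\sqrt{r_S}$, which is finite. For $S\subseteq T$, the conditional Jensen inequality gives $H(T)\le H(S)$, with equality only if $r_T=r_S$.

Suppose that the claim holds before a round. An edge $j\to i$ gives
$$H(T_j)\le H(D_i)=H(T_i).$$
Thus $H(T_i)$ is constant on each strongly connected component. For an edge inside a component, equality holds above, so $r_{T_j}=r_{D_i}=r_{T_i}$. All the ratios $r_{T_i}$ in a component therefore equal one function $r$, and $r$ is a function of $X_{D_i}$ for each $i$ in the component.

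By positivity, $P$ has the same null sets as some product probability measure. Under that measure, conditioning on $X_S$ and then on $X_{S'}$ is the same as conditioning on $X_{S\cap S'}$. Applying this to the bounded function $r/(1+r)$ shows that $r$ is a function of $X_D$, where $D$ is the intersection of the sets $D_i$ in the component. Hence $r_D=E_P(r_{T_i}\mid X_D)=r_{T_i}$. ∎

**Lemma 2.** *Let $0<\delta<1/2$, and let $D_0$ be the returned set. There are strictly positive finite laws $P,P'$ with $r_{T_i}=r_{C_i}$ for all $i$. If $D_0\ne\emptyset$, they can be chosen so that there is a bit $\xi$, the parity of one bit held by each variable in $D_0$, for which $r_{T_0}$ is a nonconstant function of $\xi$ and*
$$P'(\xi=1)-P(\xi=1)\ge(1-2\delta)^{k+1}.$$

*Proof.* At termination, all members of a component have the same set $D_i$. Let $\mathcal K_1,\dots,\mathcal K_m$ be the components whose set is nonempty, and call these sets $D^{(1)},\dots,D^{(m)}$. Number them so that an edge from $\mathcal K_\ell$ to $\mathcal K_{\ell'}$ implies $\ell\le\ell'$. Note that $m\le k+1$.

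Define a Markov chain of bits by $\xi_\ell=\xi_{\ell-1}+e_\ell \pmod 2$, where the $e_\ell$ are independent Bernoulli$(\delta)$ variables. It starts from $\xi_0=0$ under $P$ and from $\xi_0=1$ under $P'$.

Given the chain, and independently for each $\ell\geq1$, give each variable in $D^{(\ell)}$ one bit. Choose these bits uniformly subject to their parity being $\xi_\ell$. The value of a variable is the vector of bits it receives. A variable that receives none is an independent fair coin. Every configuration has positive probability under both laws.

Call $\ell$ *visible* in $S$ if $D^{(\ell)}\subseteq S$. If $\ell$ is not visible, its bits held in $S$ are fair coins, independent of each other and of the remaining bits in $S$. The probability of $x_S$ is therefore a constant, common to both laws, times the probability that the visible $\xi_\ell$ equal the parities read from $x_S$.

By the Markov property, $r_S$ is the likelihood ratio of the single bit $\xi_\ell$, where $\ell$ is the smallest visible index. If no index is visible, then $r_S=1$.

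Let $i\in\mathcal K_\ell$. Since $D^{(\ell)}\subseteq C_i\subseteq T_i$, the index $\ell$ is visible in both $C_i$ and $T_i$. If $\ell'$ is visible in $T_i$, there is an edge from $i$ to $\mathcal K_{\ell'}$, so $\ell\le\ell'$. Thus $\ell$ is the smallest visible index in both sets, and $r_{T_i}=r_{C_i}$.

Now let $D_i=\emptyset$. Every vertex has an edge to $i$, so no edge leaves the component of $i$. No index is then visible in $T_i$, and $r_{T_i}=r_{C_i}=1$.

Finally, if $0\in\mathcal K_\ell$, take $\xi=\xi_\ell$. Then $P'(\xi=1)-P(\xi=1)=(1-2\delta)^\ell>0$, and $r_{T_0}$ is the likelihood ratio of $\xi$. ∎

**Proof of Theorem 1.** (a) Take two trial laws that satisfy $\mathcal L$ and have the same observed law. Let $P,P'$ be their arms $(a^\circ,a^\dagger)$. By (4), Lemma 1 applies. If $D_0=\emptyset$, it gives $r_{\{Y\}}=1$. By (1), the two values of $\Psi$ agree.

(b) Here $D_0=\{Y\}$. Take $P,P'$ from Lemma 2 and fix a positive law for $A$. In the first trial law, let all four arms be $P$. In the second, change only the arm $(a^\circ,a^\dagger)$ to $P'$.

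In each trial law, the conditional law of $X_{T_i}$ given $X_{C_i}$ is the same in all four arms. Hence both satisfy $\mathcal L$. Their observed laws agree. The bit $\xi$ is a function $f(Y)$, and
$$\frac{\Psi'-\Psi}{P(A=a^\circ)}\ge(1-2\delta)^{k+1}.$$
Letting $\delta\to0$ gives $w(\mathcal L)=1$. Each variable holds at most $k+1$ bits. If $Y$ lies in none of $C_1,\dots,C_k$, it holds only $\xi$. ∎

**Proof of Corollary 1.** If $D_0\subseteq C$, Lemma 1 shows that $r_T$ is a function of $X_C$, so $r_T=r_C$. Otherwise, the ratio $r_T$ in Lemma 2 depends on every variable in $D_0$, including one outside $C$. Hence $r_T\ne r_C$. ∎

**Proof of Proposition 1.** The sweep never changes $x_D$. Step $t$ carries $p^*(x_{D_{i_t}}\mid x_D)$ to $p^*(x_{D_{i_{t+1}}}\mid x_D)$, so the stated law is stationary.

Fix a starting state and a target state, and extend the target to a configuration $x'$ of $V$. With positive probability, every draw of a variable $v$ during the sweep gives $x'_v$. Each $v\in D_i\setminus D$ is absent from some $D_{i_t}$ and is present at the end, so its final value comes from a draw. On this event the sweep ends at the target. The transition matrix is therefore strictly positive, and its stationary law is unique. ∎

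## Appendix B. Proof of Theorem 3

### B.1. Independences and operators

Let $L_0^2(X)$ be the space of square-integrable functions of $X$ with mean zero. Define
$$K_{XY}:L_0^2(Y)\to L_0^2(X),\qquad K_{XY}\,g=E\{g(Y)\mid X\}.$$
The adjoint of $K_{XY}$ is $K_{YX}$, and $K_{XY}=0$ exactly when $X\perp\!\!\!\perp Y$. We write the statement $X\perp\!\!\!\perp Z\mid Y$ as the *triple* $(X,Y,Z)$. By iterated expectation, it implies
$$K_{XZ}=K_{XY}K_{YZ}.\tag{8}$$

The next lemma is a converse for small matrices. It uses an expansion of the type introduced by Bahadur (1961). Let $\|B\|_1$ be the sum of the absolute values of the entries of $B$.

**Lemma 3.** *Let $\mathcal T$ be a set of ordered triples of distinct indices from $\{1,\dots,n\}$, no two having the same underlying set. Let $d\in\mathbb N\cup\{\infty\}$. For $i\ne j$, let $B_{ij}=B_{ji}^{\top}$ be real $d\times d$ matrices such that*
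$$B_{ik}=B_{ij}B_{jk}\quad\text{for all }(i,j,k)\in\mathcal T.$$
*Let $0<\varepsilon<1$. If all $\|B_{ij}\|_1$ are sufficiently small, depending only on $n$ and $\varepsilon$, there are variables $X_1,\dots,X_n$ in $\{-1,1\}^d$ such that:*

1. *their joint density with respect to independent uniform signs lies between $1-\varepsilon$ and $1+\varepsilon$, and each $X_i$ is uniform;*
2. *$X_i\perp\!\!\!\perp X_k\mid X_j$ for all $(i,j,k)\in\mathcal T$;*
3. *$X_i\perp\!\!\!\perp X_j$ if and only if $B_{ij}=0$.*

*Proof.* Put $b_{ij}=x_i^\top B_{ij}x_j$, so that $b_{ij}=b_{ji}$ and $|b_{ij}|\le\|B_{ij}\|_1$. Define
$$\rho=1+\sum_{i<j}b_{ij}+\sum_{(i,j,k)\in\mathcal T}(b_{ij}b_{jk}-b_{ik}).$$
For small matrices, $|\rho-1|\le\varepsilon$.

Each term after the first has average zero over any one of its arguments. The only case not settled by linearity is the middle argument of a triple. There the average of $x_jx_j^\top$ is the identity, so the average of $b_{ij}b_{jk}$ is $x_i^\top B_{ij}B_{jk}x_k=b_{ik}$.

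Thus $\rho$ is a density, and each marginal density consists of the terms whose arguments are all retained. Single variables are uniform. A pair has density $1+b_{ij}$, which gives property 3. Since the underlying sets are distinct, a listed triple has density
$$1+b_{ij}+b_{jk}+b_{ik}+(b_{ij}b_{jk}-b_{ik})=(1+b_{ij})(1+b_{jk}).$$
This gives property 2. ∎

### B.2. Machines and matrix equations

**Lemma 4.** *From a Turing machine one can compute a finite set of symbols, including two symbols $z$ and $g$, and finitely many equations $ab=c$, each involving three distinct symbols, with the following properties.*

*(a) If the machine accepts the blank tape, then any linear operators $(R_a)$ on a vector space that satisfy the equations and $R_z=0$ also satisfy $R_g=0$.*

*(b) If the machine rejects the blank tape, there is a finite $d$ such that, for every $0<t<1$, the equations have a solution in $d\times d$ matrices $(N_a)$ with entries in $[0,t]$, $N_z=0$ and $N_g\ne0$.*

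*Proof.* We may assume that the machine is deterministic, has a one-way infinite tape, and never moves off its left end. It starts in a nonhalting state $q_0$ and has halting states $q_+$ (accept) and $q_-$ (reject). Let $\square$ be the blank and $\dashv$ an end marker.

A *configuration* is a word $u\,q\,v\dashv$, where $q$ is a state and $u,v$ are words in the tape alphabet. For nonhalting states $q$, use the rules
$$qs\to s'q',\qquad rqs\to q'rs',\qquad q\dashv\ \to\ q\,\square\dashv .$$
The first rule is included when the machine, reading $s$ in state $q$, writes $s'$, enters $q'$ and moves right. The second is included for every tape symbol $r$ when it moves left instead.

Applying a rule in either direction to a configuration gives a configuration. Each configuration has at most one successor, and no forward step shortens a word.

The symbols are the letters above together with the following new ones. Give each rule a new symbol $c$. For a side $x_1x_2$ of that rule, impose $x_1x_2=c$. For a side $x_1x_2x_3$, take a further new symbol $e$ and impose $x_1x_2=e$ and $ex_3=c$. Finally, take a new symbol $g$, impose $q_0\dashv\ =g$, and put $z=q_+$. Exactly one of the first two letters of each side is a state, so every equation has three distinct symbols.

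(a) The two sides of each rule give the same operator product. If the machine accepts, $R_g$ therefore equals a product containing the factor $R_z=0$.

(b) Let $\mathcal C$ be the set of words obtained from $q_0\dashv$ by applying rules in either direction. Let $w_*$ be the final, rejecting configuration. The configurations that lead to $w_*$ are closed under backward steps. By determinism, and because $w_*$ has no successor, they are also closed under forward steps.

Hence every word in $\mathcal C$ leads to $w_*$ and has length at most $|w_*|$. So $\mathcal C$ is finite. No word in $\mathcal C$ contains $q_+$, since such a configuration has no successor and differs from $w_*$.

For a set $F$ of words, put $u^{-1}F=\{v:uv\in F\}$. Index rows and columns by the finitely many nonempty sets $F=x^{-1}\mathcal C$, where $x$ is any word, possibly empty. Let $h(F)$ be the greatest length of a word in $F$. For a nonempty word $u$, define
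$$N_u(F,F')=t^{\,h(F)-h(F')}\,\mathbf 1\{F'=u^{-1}F\}.$$
When $u^{-1}F$ is nonempty, $h(u^{-1}F)\le h(F)-1$. All entries thus lie in $[0,t]$. Also $N_uN_v=N_{uv}$.

If $u$ and $v$ are the two sides of a rule, then $xuy\in\mathcal C$ exactly when $xvy\in\mathcal C$. Hence $N_u=N_v$. Assigning each new symbol the matrix of a word that it abbreviates therefore solves the equations. We have $N_z=0$ because no word in $\mathcal C$ contains $q_+$. We have $N_g\ne0$ because $q_0\dashv$ belongs to $\mathcal C$. ∎

### B.3. The set $\Sigma$

Take the symbols and equations of Lemma 4. The mediators are $M_1$, $M_2$, a variable $O$, two variables $F_a,H_a$ for each symbol $a$, and two variables $U,U'$ for each equation. Different equations have different variables $U,U'$.

For each equation $ab=c$, put the following triples in $\Sigma$:
$$(O,U,F_a),\quad(O,U,F_c),\quad(H_b,U',O),\quad(H_c,U',O),\tag{9}$$
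$$(H_a,O,F_b),\quad(U,F_a,H_a),\quad(U,H_a,F_b),\quad(U,F_b,H_b),\quad(U,H_b,U'),\tag{10}$$
$$(U,F_c,H_c),\quad(U,H_c,U').\tag{11}$$
Also include the statement $F_z\perp\!\!\!\perp H_z$ and the triples
$$(M_1,O,F_g),\quad(M_1,F_g,H_g),\quad(H_g,O,M_2),\quad(M_1,H_g,M_2).\tag{12}$$
Because $a,b,c$ are distinct, different triples have different underlying sets. The triple $(H_a,O,F_b)$ may arise from several equations, in which case it is listed once.

**Proof of Theorem 3(a).** Take any law satisfying $\Sigma$, and define operators on $L_0^2(O)$ by
$$R_a=K_{OF_a}K_{F_aH_a}K_{H_aO}.$$
For an equation $ab=c$, apply (8) to (9) and (10):
$$\begin{aligned}R_aR_b&=K_{OU}\,\big(K_{UF_a}K_{F_aH_a}K_{H_aF_b}K_{F_bH_b}K_{H_bU'}\big)\,K_{U'O}\\&=K_{OU}K_{UU'}K_{U'O}.\end{aligned}$$
Similarly, (9) and (11) give
$$R_c=K_{OU}\,\big(K_{UF_c}K_{F_cH_c}K_{H_cU'}\big)\,K_{U'O}=K_{OU}K_{UU'}K_{U'O}.$$
Thus $R_aR_b=R_c$. The statement $F_z\perp\!\!\!\perp H_z$ gives $R_z=0$, so Lemma 4(a) gives $R_g=0$. By (12),
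$$K_{M_1M_2}=K_{M_1O}\,R_g\,K_{OM_2}=0.$$
Hence $M_1\perp\!\!\!\perp M_2$. ∎

**Proof of Theorem 3(b).** Let $0<\eta<1$, and take the matrices of Lemma 4(b) with $t=\eta^5$. Let $I$ be the identity matrix. Assign matrices to ordered pairs of variables as follows.

| Scope | Ordered pairs $(X,X')$ | $B_{XX'}$ |
|---|---|---|
| Each symbol $a$ | $(O,F_a)$, $(H_a,O)$ | $\eta^2I$ |
| | $(F_a,H_a)$ | $\eta^{-4}N_a$ |
| Each equation $ab=c$ | $(O,U)$, $(U,F_a)$, $(U,F_c)$, $(H_b,U')$, $(H_c,U')$, $(U',O)$ | $\eta I$ |
| | $(H_a,F_b)$ | $\eta^4I$ |
| | $(U,H_a)$ | $\eta^{-3}N_a$ |
| | $(U,F_b)$ | $\eta N_a$ |
| | $(U,H_b)$, $(U,H_c)$ | $\eta^{-3}N_c$ |
| | $(U,U')$ | $\eta^{-2}N_c$ |
| Triples (12) | $(M_1,O)$, $(O,M_2)$ | $\eta I$ |
| | $(M_1,F_g)$, $(H_g,M_2)$ | $\eta^3I$ |
| | $(M_1,H_g)$ | $\eta^{-1}N_g$ |
| | $(M_1,M_2)$ | $\eta^2N_g$ |

Reversed pairs receive the transpose, and all other pairs receive zero. The only pair that can appear more than once is $(H_a,F_b)$, and it always receives the same matrix.

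The product identity required by Lemma 3 holds for every triple in (9)–(12). For $(U,F_b,H_b)$ it reads $(\eta N_a)(\eta^{-4}N_b)=\eta^{-3}N_c$, which is the equation $ab=c$. For every other triple, one factor is a multiple of $I$, and the identity follows by adding exponents in the table.

All entries lie in $[0,\eta]$, and $d$ does not depend on $\eta$. Lemma 3 therefore applies for small $\eta$. Since $B_{F_zH_z}=0$, the resulting law satisfies all of $\Sigma$. Since $B_{M_1M_2}\ne0$, the variables $M_1$ and $M_2$ are dependent. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

**Lemma 5.** *Let $\Sigma$ be a set of statements of the forms (5), and fix state spaces for the mediators.*

*(a) Suppose that every positive law satisfying $\Sigma$ has $M_1\perp\!\!\!\perp M_2$. Then $\mathcal L(\Sigma)$ and Assumptions 1–2 imply (7).*

*(b) Let $\mu$ be a positive law satisfying $\Sigma$, and let $\nu$ be the product of its one-variable margins. Let $Q$ be an event determined by $(M_1,M_2)$, and let $0<\delta<1/2$. There are two trial laws with binary $Y$ that satisfy $\mathcal L(\Sigma)$ and Assumptions 1–2, have the same observed law, and give*
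$$\frac{\Psi'-\Psi}{P(A=a^\circ)}=(1-2\delta)\{\mu(Q)-\nu(Q)\}$$
*for $f(y)=y$. In every arm, the law of the mediators is $\mu$ or $\nu$.*

*Proof.* (a) By (6), each of $M_1$ and $M_2$ has the same law under $P^*$ as under $P_{a^\dagger,a^\dagger}$. They are independent in both arms, so $p^*(m)=p(m\mid a^\dagger)$. Also by (6), $p^*(y\mid m)=p(y\mid a^\circ,m)$. Substitution in (1) gives (7).

(b) In every arm, let $Y$ given all the mediators be Bernoulli with mean $\delta+(1-2\delta)\mathbf 1_Q$. In the first trial law, give the mediators law $\nu$ in all arms. In the second, change their law to $\mu$ in the arm $(a^\circ,a^\dagger)$ only. Use the same positive law for $A$ in both.

Both $\mu$ and $\nu$ satisfy $\Sigma$, and they have the same one-variable margins. The law of $Y$ given $(M_1,M_2)$ is common to all arms. Thus both trial laws satisfy $\mathcal L(\Sigma)$. Their observed laws agree, and (1) gives the stated difference. ∎

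**Proof of Theorem 2.** Take $\Sigma$ from Theorem 3. Part (a) follows from Theorem 3(a) and Lemma 5(a).

For part (b), let $\mu$ be a law from Theorem 3(b) with $\varepsilon<1$, and let $\nu$ be the product of its margins. Replace each mediator by the vector of its values in $N$ independent draws from $\mu$. The resulting law $\mu^{\otimes N}$ is finite, is strictly positive and satisfies $\Sigma$. The product of its one-variable margins is $\nu^{\otimes N}$.

The laws of $(M_1,M_2)$ under $\mu$ and $\nu$ differ. By the law of large numbers, for large $N$ there is an event $Q$, determined by the new pair $(M_1,M_2)$, with $\mu^{\otimes N}(Q)\ge1-\delta$ and $\nu^{\otimes N}(Q)\le\delta$. Lemma 5(b) gives $w(\mathcal L(\Sigma))\ge(1-2\delta)^2$. Let $\delta\to0$. ∎

**Proof of Corollary 2.** A decision procedure for either notion would separate accepting from rejecting machines, by Theorem 2. This proves (a).

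For fixed finite state spaces, treat the cell probabilities of two trial laws as real unknowns. Positivity, the independences, equality of the observed laws, and inequality of the two laws of $Y^{a^\dagger}$ are Boolean combinations of polynomial conditions with integer coefficients. Whether such a system has a real solution is decidable (Tarski, 1951).

Searching through all finite state spaces therefore enumerates the lists that fail to identify the effect on finite spaces. If the remaining lists were also enumerable, the problem would be decidable, contrary to (a). This proves (b). A computable bound on the number of levels would make the search finite, again contrary to (a). This proves (c). ∎

## Appendix D. Proof of Theorem 4

Write $K_{ij}=K_{M_iM_j}$. Suppose first that the mediators are finite and satisfy $\Sigma_7$. By (8),
$$K_{32}K_{23}=K_{35}K_{52}K_{26}K_{63}=K_{35}K_{56}K_{63}=K_{35}K_{57}K_{73}\,K_{34}\,K_{46}K_{63}.$$
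Since $K_{23}$ is the adjoint of $K_{32}$,
$$\operatorname{rank}K_{32}=\operatorname{rank}(K_{32}K_{23})\le\operatorname{rank}K_{34}.$$
On the other hand, $K_{34}=K_{32}K_{24}$, so the range of $K_{34}$ is contained in that of $K_{32}$. These ranges are finite-dimensional, so they are equal.

Now $K_{13}K_{34}=K_{14}=0$, so $K_{13}$ vanishes on this common range. Hence $K_{12}=K_{13}K_{32}=0$, and Lemma 5(a) gives (7).

For the continuous case, apply Lemma 3 with $d=\infty$. Let $e_1,e_2,\dots$ be the standard basis. Define
$$\Lambda e_j=\eta2^{-j}e_j,\qquad Se_j=e_{j+1},\qquad\Pi=e_1e_1^\top,$$
and put
$$B_{35}=B_{36}=B_{57}=B_{46}=\Lambda,\qquad B_{52}=B_{62}=\Lambda^5,\qquad B_{32}=\Lambda^6,$$
$$B_{24}=S\Lambda,\qquad B_{34}=\Lambda^6S\Lambda,\qquad B_{73}=64\,\Lambda S^\top,$$
$$B_{74}=\Lambda^8,\qquad B_{54}=\Lambda^9,\qquad B_{56}=\Lambda^{10},$$
$$B_{13}=\eta\Pi,\qquad B_{12}=\eta\Pi\Lambda^6.$$
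Reversed pairs receive the transpose. All other pairs receive zero, including $(1,4)$.

The product identity for $(7,3,4)$ follows from $64\,S^\top\Lambda^6S=\Lambda^6$. The identity for $(1,3,4)$ follows from $\Pi\Lambda^6S=0$. The other seven are immediate. The nine triples have distinct underlying sets, and every $\|B_{ij}\|_1$ tends to zero with $\eta$.

For small $\eta$, Lemma 3 gives a law $\mu$ that satisfies $\Sigma_7$, has uniform margins and has density within $\varepsilon$ of one. We may assume $\varepsilon<1$. Under $\mu$, the variables $M_1$ and $M_2$ are dependent, because $B_{12}\ne0$. Binary expansion identifies $\{-1,1\}^{\mathbb N}$ under uniform signs with $[0,1]$ under Lebesgue measure, up to null sets. Choosing an event $Q$ with $\mu(Q)\ne\nu(Q)$ in Lemma 5(b) completes the proof. ∎

## References

Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford University Press.

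Bartels, C. (2026). Single world intervention graphs as distributions: a framework for causal identification. arXiv:2605.17050.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36.

Boege, T. (2022). *The Gaussian Conditional Independence Inference Problem*. PhD thesis, Otto-von-Guericke-Universität Magdeburg.

Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B*, 82.

Gelman, A. and Speed, T. P. (1993). Characterizing a joint probability distribution by conditionals. *Journal of the Royal Statistical Society B*, 55. Corrigendum (1999), 61.

Ghassami, A. and Shpitser, I. (2021). Partially intervenable causal models. arXiv:2110.12541.

Gurevich, Y. and Lewis, H. R. (1984). The word problem for cancellation semigroups with zero. *Journal of Symbolic Logic*, 49.

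Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *Proceedings of UAI*.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proceedings of IEEE Globecom*.

Kivva, Y., Novik, A. and Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Kuo, K.-L. and Wang, Y. J. (2018). Simulating conditionally specified models. *Journal of Multivariate Analysis*, 167.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69.

Post, E. L. (1947). Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

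Robins, J. M., Richardson, T. S. and Shpitser, I. (2020). An interventionist approach to mediation analysis. arXiv:2008.06019.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*.

Shpitser, I. and Sherman, E. (2018). Identification of personalized effects associated with causal pathways. *Proceedings of UAI*.

Stensrud, M. J., Hernán, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V. and Young, J. G. (2021). A generalized theory of separable effects in competing event settings. *Lifetime Data Analysis*, 27.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

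Wen, L., Sarvet, A. L. and Stensrud, M. J. (2023). Causal effects of intervening variables in settings with unmeasured confounding. arXiv preprint.
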